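# A short proof of the convergence theorems for multiscale estimation of non-linearity in a cascade time-series system

Claude

*Autonomous unpublished manuscript*

**List of symbols**

- $\varphi$, $\psi$ – scaling function and its wavelet
- $m$ – resolution level
- $Q_m$, $q_m(x,v)$ – projection onto the resolution space $V_m$, and its kernel
- $N$ – sample size
- $f$, $R$ – input density and system non-linearity
- $\{\lambda_i\}$, $\{\omega_i\}$ – impulse responses of the dynamics and of the noise filter
- $R_N(x;m)$ – estimate of $cR(x)$, where $c=\lambda_d$ and $d$ is the delay

**Keywords:** Hammerstein system; Non-parametric identification; Multiscale approximation; Coiflets; Rate of convergence

## Abstract

Hasiewicz gave pointwise consistency and rate theorems for a multiscale estimate of the non-linearity in a Hammerstein system. They assume an i.i.d. input with bounded density, a bounded centred non-linearity, absolutely summable system and noise filters, and a bounded, compactly supported scaling function. This paper proves both theorems by a short, self-contained argument. The estimate is split according to the lags of the filters. Within one lag each term is correlated with at most two others, so no covariance has to be evaluated.

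Two points of the original statement must be made precise, since it is false otherwise. The scaling function must be properly defined at every point, for which right-continuity suffices. Also, "coiflet" must have its standard meaning, which includes vanishing moments of the wavelet. For vanishing moments of the scaling function alone, a counterexample and a corrected rate are given.

## 1. Introduction

In a Hammerstein system a static non-linearity feeds a linear filter. Greblicki and Pawlak [4] recognised that, for white input, the non-linearity can be recovered as a regression function. Haar estimates of this regression were studied in [9, 13]. Hasiewicz [10] treated general compactly supported scaling functions, obtaining consistency and the rate $N^{-\delta/(2\delta+1)}$ for white and coloured noise. Later developments appear in [5, 11, 14].

The main obstacle is that the outputs are dependent at all time shifts. The proofs known to me, such as those in [5, 9], expand the variance of a weighted sum of outputs into covariances, express these through the impulse response, and sum over the shifts. In [10] this calculation is omitted because of its length, and the reader is directed to [9]. The rest of that proof uses a pointwise convergence theorem for wavelet expansions, three separate bias calculations and a lemma on ratio estimates.

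The proof below needs none of these. Its key step is to take the impulse response out of the sum, by the triangle inequality for standard deviations, *before* any square is expanded. What remains is an average of $N$ terms with at most $3N$ non-zero covariances, whatever the lag. This single count handles the system dynamics, the coloured noise and the denominator of the estimate.

The individual tools are classical. Counting non-zero covariances is familiar from finitely dependent sequences [12], and adding $L^2$ norms over lags from time-series analysis [6, 15]. Bounding the bias by polynomial reproduction and Taylor's formula is the textbook method [8, Chapter 8], as is centring the numerator of a ratio estimate [7]. The contribution is their use to remove the covariance calculation, together with a correction to the coiflet case of [10].

Sections 2–4 describe the system, the approximation and the estimate. Section 5 states the theorems. Their entire proof consists of the lemma in Section 3 and Appendices A and B. Section 6 and Appendix C concern only the meaning of "coiflet".

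## 2. Statement of the problem

The system is

$$Y_k=\sum_{i=0}^\infty\lambda_iR(X_{k-i})+\sum_{i=0}^\infty\omega_i\varepsilon_{k-i},\qquad \Lambda=\sum_{i=0}^\infty(|\lambda_i|+|\omega_i|)<\infty. \tag{2.1}$$

The sequences $\{X_k\}$ and $\{\varepsilon_k\}$, $k\in\mathbb Z$, are each i.i.d. and are independent of one another. The input $X_k$ has density $f$, and $E\varepsilon_k=0$, $E\varepsilon_k^2<\infty$. White noise is the case $\omega_0=1$, $\omega_i=0$ for $i>0$. As in [10], it is assumed that

$$|R|\le M_R,\qquad f\le M_f,\qquad ER(X_k)=0. \tag{2.2}$$

Fix $d\ge0$ with $c=\lambda_d\ne0$. The task is to estimate $cR$ from $(X_k,Y_{k+d})$, $k=1,\dots,N$.

## 3. Multiscale approximation

Let $\varphi$ be a real scaling function. Thus the functions $\varphi_{mn}(x)=2^{m/2}\varphi(2^mx-n)$, $n\in\mathbb Z$, form an orthonormal basis of a space $V_m$, and these spaces increase with $m$, have trivial intersection, and have dense union in $L^2(\mathbb R)$. Assume that $|\varphi|\le C$ and that $\varphi$ vanishes outside a closed interval of length $s$. Put

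$$q_m(x,v)=\sum_n\varphi_{mn}(x)\varphi_{mn}(v),\qquad Q_mF(x)=\int q_m(x,v)F(v)\,dv.$$

At most $s+1$ terms of the sum are non-zero, so with $B=(s+1)C^2$,

$$|q_m(x,v)|\le B\,2^m\,I\{|v-x|\le s2^{-m}\}. \tag{3.1}$$

Hence $Q_m$ acts on all locally integrable functions. On $L^2(\mathbb R)$ it is the orthogonal projection onto $V_m$.

Following Daubechies [2, Section 8.2], to whom [10] refers for coiflets, $\varphi$ is a *coiflet of order $r+1$* if $\int\varphi=1$ and

$$\int x^k\varphi(x)\,dx=0,\qquad 1\le k\le r, \tag{3.2a}$$

$$\int x^k\psi(x)\,dx=0,\qquad 0\le k\le r. \tag{3.2b}$$

Here $\psi$ is the associated compactly supported wavelet: $\{\psi_{mn}\}_n$ is an orthonormal basis of the orthogonal complement of $V_m$ in $V_{m+1}$.

**Lemma.** *Let $P$ be a constant or, if $\varphi$ is a coiflet of order $r+1$, a polynomial of degree at most $r$. Then for almost every $x$,*

$$Q_mP(x)=P(x),\qquad m\ge0. \tag{3.3}$$

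*Proof.* Fix an integer $j$, and let $e_m$ be the norm of $Q_mP-P$ in $L^2[j,j+1]$. By (3.1), $e_m$ is unchanged if $P$ is set to zero outside $[j-s,j+1+s]$. The truncated function lies in $L^2(\mathbb R)$, so density gives $e_m\to0$.

It remains to see that $e_m$ does not depend on $m$. For constant $P$, this holds because $Q_mP(x)=Q_0P(2^mx)$ and $Q_0P$ has period 1. For a coiflet,

$$Q_{m+1}P-Q_mP=\sum_n\psi_{mn}\int P\psi_{mn}=0.$$

The first equality holds in $L^2$ and extends to $P$ because all supports are compact. The second is (3.2b). ∎

The definition of a scaling function ignores null sets, but an estimate at a prescribed point does not. For example, the version $I_{(0,1)}$ of the Haar function gives $q_m(0,\cdot)=0$, so nothing can be estimated at $0$. The following convention is therefore used.

**Convention.** *The values of $\varphi$ on a null set are chosen so that (3.3) holds at every $x$.*

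*Remark 3.1.* The convention holds automatically if $\varphi$ is right-continuous, since $Q_mP$ then is too. This covers the Haar function $I_{[0,1)}$ and all continuous scaling functions.

Moreover, it can be arranged for every $\varphi$. By dilation and translation it suffices to consider $m=0$ and $x\in[0,1)$. At an exceptional $x$, replace the vector $(\varphi(x-n))_n$ by a limit point of $(\varphi(t-n))_n$ as $t\to x$ through non-exceptional points. Only finitely many bounded coordinates are involved, so (3.3) passes to the limit.

If $\varphi$ is left unadjusted, the proofs below still apply to every $x_0$ outside a null set depending only on $\varphi$.

## 4. Identification algorithm

The estimate of [10] uses the empirical coefficients

$$a_{mn,N}=\frac1N\sum_{k=1}^NY_{k+d}\,\varphi_{mn}(X_k),\qquad b_{mn,N}=\frac1N\sum_{k=1}^N\varphi_{mn}(X_k).$$

It is $R_N(x;m)=g_N(x;m)/f_N(x;m)$, where

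$$\begin{aligned}
g_N(x;m)&=\sum_na_{mn,N}\varphi_{mn}(x)=\frac1N\sum_{k=1}^Nq_m(x,X_k)Y_{k+d},\\
f_N(x;m)&=\sum_nb_{mn,N}\varphi_{mn}(x)=\frac1N\sum_{k=1}^Nq_m(x,X_k).
\end{aligned}\tag{4.1}$$

When the denominator is zero, $R_N$ may be given any value.

## 5. Convergence and rate of convergence

The following are Theorems 1 and 2 of [10]. Both are stated under the assumptions of Section 2, for a bounded, compactly supported scaling function obeying the convention of Section 3.

**Theorem 1.** *Suppose that $R$ and $f$ are continuous at $x_0$, that $f(x_0)>0$, and that $m=m(N)$ satisfies*

$$m\to\infty,\qquad 2^m/N\to0. \tag{5.1}$$

*Then $R_N(x_0;m)\to cR(x_0)$ in probability.*

*Proof.* See Appendix A.

Write $F\in Lip(x_0;\alpha)$ if $F(v)-F(x_0)=O(|v-x_0|^\alpha)$ as $v\to x_0$. Of the condition $F\in C^p(x_0)$, only the existence of the $p$-th derivative at $x_0$ is used. As in [10], "$\zeta_N=O(c_N)$ in probability" means that $d_N\zeta_N/c_N\to0$ in probability for every number sequence $d_N\to0$.

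**Theorem 2.** *Let $f(x_0)>0$, and suppose that one of the following holds:*

- *A) $R\in Lip(x_0;\alpha)$ and $f\in Lip(x_0;\beta)$ with $\alpha,\beta\in(0,1]$, and $\delta=\min(\alpha,\beta)$;*
- *B1) $R\in C^p(x_0)$ and $f\in C^q(x_0)$ with $p,q\ge1$, and $\delta=1$;*
- *B2) $R$ and $f$ are as in B1, $\varphi$ is a coiflet of order $r+1$ in the sense of (3.2a)–(3.2b), and $\delta=\min(p,q,r+1)$.*

*Then, for $m=\lfloor(2\delta+1)^{-1}\log_2N\rfloor$,*

$$|R_N(x_0;m)-cR(x_0)|=O\big(N^{-\delta/(2\delta+1)}\big)\quad\text{in probability}. \tag{5.2}$$

*Proof.* See Appendix B.

*Remark 5.1.* In cases A and B1 the proof needs no smoothness of $f$ beyond continuity at $x_0$. In case A one may therefore take $\delta=\alpha$. Rates independent of the smoothness of $f$ are known for Haar estimates [14].

*Remark 5.2.* The description of coiflets in [10] mentions (3.2a) but not (3.2b). Appendix B there asserts that $\int(v-x_0)^k\varphi_{mn}(v)\,dv$ vanishes for $1\le k\le r$, whereas it equals $2^{-m/2}(n2^{-m}-x_0)^k$. Under (3.2a) alone, case B2 is false (Section 6). It becomes true with $\delta=\min(p,q,\lfloor r/2\rfloor+1)$ (Appendix C).

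## 6. Example

This example shows that (3.2b) cannot be dropped. It belongs to the four-coefficient family studied in [1]. Consider

$$\varphi(x)=\sum_{n=-1}^2a_n\varphi(2x-n),\qquad (a_{-1},a_0,a_1,a_2)=\tfrac14\big(3-\sqrt3,\ 3+\sqrt3,\ 1+\sqrt3,\ 1-\sqrt3\big). \tag{6.1}$$

A continuous solution is obtained by the usual contraction of differences [3]. Iterate the right-hand side of (6.1), starting from $I_{[0,1)}$. Each iterate vanishes outside $[-1,2]$, has integral 1, and has orthonormal integer translates, because $\sum a_n=\sum a_n^2=2$ and $a_{-1}a_1+a_0a_2=0$.

The iterates are dyadic step functions. If one has successive values $u_l$ and jumps $\Delta_l=u_l-u_{l-1}$, the next has values

$$u'_{2l}=u_l-a_2\Delta_l,\qquad u'_{2l+1}=u_l+a_{-1}\Delta_{l+1}.$$

Its jumps are $\frac{\sqrt3}2\Delta_l$ and $a_{-1}\Delta_{l+1}+a_2\Delta_l$, where $|a_{-1}|+|a_2|=\frac12$. The largest jump thus decays geometrically, and the iterates converge uniformly to a continuous solution $\varphi$ with the same three properties. An integrable solution of a scaling equation with orthonormal translates and non-zero integral is a scaling function [2, Propositions 5.3.1 and 5.3.2].

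Since $\sum na_n=0$, (6.1) gives $\int x\varphi=\frac12\int x\varphi$. So (3.2a) holds with $r=1$. The only integers at which $\varphi$ can be non-zero are 0 and 1. By (3.3) and (6.1),

$$\varphi(0)+\varphi(1)=1,\qquad \varphi(0)=a_0\varphi(0)+a_{-1}\varphi(1).$$

Hence $\varphi(1)=-\kappa$, where $\kappa=(1+\sqrt3)/2$, and

$$\int q_m(0,v)\,v\,dv=2^{-m}\sum_nn\,\varphi(-n)=\kappa2^{-m}.$$

Let $X_k$ be uniform on $[-\frac12,\frac12]$, and let $R(x)=x$ on this interval and $R(x)=0$ elsewhere. Take $Y_k=R(X_k)+\varepsilon_k$, $d=0$ and $x_0=0$. Case B2 without (3.2b) would give $\delta=2$, $2^m\asymp N^{1/5}$ and an error $O(N^{-2/5})$.

However, $Eg_N(0;m)=\kappa2^{-m}$ and $Ef_N(0;m)=1$ for large $m$. Both standard deviations are $O(N^{-2/5})$ by (A.4) below. Therefore $2^mR_N(0;m)\to\kappa$ in probability, and the error has exact order $N^{-1/5}$.

## 7. Conclusions

The convergence theorems of [10], read as specified in Section 3, follow from two facts. The kernel is local and reproduces polynomials, which controls the bias. At each fixed lag a term is correlated with at most two others, which controls the variance. The two filters enter the variance bound only through $\Lambda$, and this explains why colouring the noise does not change the rate.

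## Appendix A. Proof of Theorem 1

Let $K(v)=q_m(x_0,v)$, and write $g_N$, $f_N$ for the values of (4.1) at $x_0$. By (3.1),

$$\int|K|\le2sB,\qquad EK^2(X_1)\le2sB^2M_f\,2^m.$$

Whenever $f_N\neq0$,

$$R_N(x_0;m)-cR(x_0)=D_N/f_N,\qquad D_N=g_N-cR(x_0)f_N. \tag{A.1}$$

**I. Bias error.** Every term of $Y_{k+d}$ other than $cR(X_k)$ is centred and independent of $X_k$. Hence

$$Ef_N=\int Kf,\qquad ED_N=\int KG,\qquad G(v)=c\,[R(v)-R(x_0)]f(v).$$

For bounded $F$ and any $P$ satisfying (3.3),

$$\Big|\int KF-P(x_0)\Big|=\Big|\int K(F-P)\Big|\le2sB\sup_{|v-x_0|\le s2^{-m}}|F(v)-P(v)|. \tag{A.2}$$

Apply this to $F=f$ and $F=G$, with the constant $P=F(x_0)$. Continuity at $x_0$ gives $Ef_N\to f(x_0)$ and $ED_N\to0$.

**II. Variance error.** Let $W$ be any of the three sequences $\{1\}$, $\{R(X_k)\}$, $\{\varepsilon_k\}$. For $j\in\mathbb Z$ put

$$T_j(W)=\frac1N\sum_{k=1}^NK(X_k)W_{k+j}.$$

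By (2.1) and (4.1),

$$f_N=T_0(1),\qquad g_N=\sum_{i\ge0}\lambda_iT_{d-i}(R(X))+\sum_{i\ge0}\omega_iT_{d-i}(\varepsilon). \tag{A.3}$$

The series converge in $L^2$, since $K$ is bounded and $\Lambda<\infty$.

Each summand $K(X_k)W_{k+j}$ has second moment at most $M\,EK^2(X_1)$, where $M=\max(1,M_R^2,E\varepsilon_1^2)$. This follows from boundedness for the first two sequences and from independence for the third.

The $k$-th summand involves only the times $k$ and $k+j$. It is therefore independent of the $l$-th unless $l\in\{k-j,k,k+j\}$. So at most $3N$ covariances are non-zero, and the Cauchy–Schwarz inequality gives

$$\operatorname{var}T_j(W)\le 3M\,EK^2(X_1)/N\le A^2\,2^m/N,\qquad A^2=6sB^2MM_f,$$

for every $j$. The standard deviation $\sigma(\cdot)$ obeys the triangle inequality, so (A.3) yields

$$\sigma(f_N)\le A\sqrt{2^m/N},\qquad \sigma(g_N)\le\Lambda A\sqrt{2^m/N}. \tag{A.4}$$

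Consequently

$$E|D_N|\le|ED_N|+\sigma(D_N)=|ED_N|+O\big(\sqrt{2^m/N}\big). \tag{A.5}$$

Under (5.1), parts I and II give $f_N\to f(x_0)>0$ and $D_N\to0$ in probability. The theorem follows from (A.1). ∎

## Appendix B. Proof of Theorem 2

In each case there is a polynomial $P$ satisfying (3.3) such that

$$P(x_0)=0,\qquad G(v)-P(v)=O(|v-x_0|^\delta).$$

In cases A and B1 take $P=0$, using the boundedness of $f$. In case B2, $G$ is $\delta$ times differentiable at $x_0$ and $G(x_0)=0$, so take its Taylor polynomial of degree $\delta-1\le r$.

Now (A.2) gives $ED_N=O(2^{-\delta m})$. Since $2^m\asymp N^{1/(2\delta+1)}$, (A.5) becomes

$$E|D_N|=O\big(2^{-\delta m}+\sqrt{2^m/N}\big)=O\big(N^{-\delta/(2\delta+1)}\big).$$

This choice of $m$ satisfies (5.1), so $f_N\to f(x_0)>0$ in probability. Markov's inequality and (A.1) give (5.2). ∎

## Appendix C. Proof of the corrected rate in Remark 5.2

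Assume (3.2a) only. It suffices to prove the Lemma for polynomials of degree at most $r/2$. Appendix B then applies unchanged, with the convention extended to these polynomials. The argument is a form of the Fourier criterion for polynomial reproduction (cf. [8, Chapter 8]).

The Lemma for constants gives $(\int\varphi)\sum_n\varphi(x-n)=1$. Integration over $[0,1]$ shows that $\int\varphi=\pm1$. Changing the sign of $\varphi$ does not affect $q_m$, so assume $\int\varphi=1$. For real $t$ put

$$U_t(x)=\sum_n\varphi(x-n)e^{\mathrm it(x-n)}=1+\sum_{k\ge1}\frac{(\mathrm it)^k}{k!}\mu_k(x),\qquad \mu_k(x)=\sum_n(x-n)^k\varphi(x-n).$$

These functions have period 1. Orthonormality gives $\int_0^1|U_t|^2=1$, and (3.2a) gives

$$\int_0^1U_t=\int\varphi(x)e^{\mathrm itx}dx=1+O(|t|^{r+1}).$$

Hence $\int_0^1|U_t-1|^2=O(|t|^{r+1})$ as $t\to0$. If $\mu_k$ is the first coefficient that is not zero almost everywhere, this integral has exact order $t^{2k}$. Thus $\mu_k=0$ almost everywhere for $1\le k\le r/2$.

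Finally, (3.2a) gives $\int q_0(x,v)(x-v)^k\,dv=\mu_k(x)$ for $1\le k\le r$. Expanding $P$ about $x$ yields $Q_0P=P$ almost everywhere whenever $\deg P\le r/2$. Dilation gives the same for every $m$. ∎
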